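# The Probability Threshold Robustness Measure Is Almost Surely Lipschitz If and Only If $d<\binom{2k-1}{k}-k$

Claude

*Autonomous unpublished manuscript*

## Abstract

When a product has $d$ design parameters and is used under $k$ random environmental parameters, a natural objective is the probability that its performance exceeds a required level. This is the probability threshold robustness (PTR) measure. The guarantees of Iwazaki, Inatsu and Takeuchi for optimizing it over a continuous domain assume that it is Lipschitz in the design parameter. We ask when a smooth Gaussian process (GP) prior actually produces a Lipschitz PTR measure. The answer depends only on the dimensions: the measure is almost surely Lipschitz if and only if $d<\binom{2k-1}{k}-k$. Beyond this threshold, we locate the optimal Hölder exponent between two consecutive values $k/(m+1)$ and $k/m$, and determine it exactly for infinitely many $d$. We also show that the assumed Gaussian tail of the Lipschitz constant never holds, and we prove a polynomial tail bound that can replace it. The main step is to compute the exact codimension of the set of non-rational hypersurface singularities.

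## 1 Introduction

A designer can choose some of the quantities that determine the performance of a product, while the environment chooses the others. Let $f(x,w)$ be the performance, where $x\in\mathcal X\subset\mathbb R^d$ is the *design parameter* and $w\in\Omega\subset\mathbb R^k$ is the *environmental parameter*, with density $p(w)$. For a required level $h$, the PTR measure is

$$p_{\rm upper}(x)=\int_\Omega \mathbb 1[f(x,w)>h]\,p(w)\,dw .$$

Iwazaki, Inatsu and Takeuchi [1] placed a GP prior on $f$ and gave algorithms for the optimization and level set estimation of $p_{\rm upper}$. For continuous $\mathcal X$, their theorems assume the following condition.

**(C1)** There are $a,b>0$ such that $\Pr\{\sup_x|\partial p_{\rm upper}/\partial x_j|>L\}\le ae^{-(L/b)^2}$ for all $j$ and $L$.

They left it open to find a sufficient condition for (C1). We start from a more basic question: *for which $d$ and $k$ is $p_{\rm upper}$ Lipschitz at all?* Two effects compete. Integration over $w$ smooths the indicator, while each design coordinate gives $f(x,\cdot)$ more freedom to become flat at the level $h$.

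**Contributions.** First, we show that for smooth priors, including the Gaussian kernel, $p_{\rm upper}$ is almost surely Lipschitz exactly when $d<\binom{2k-1}{k}-k$:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Largest such $d$ | none | none | 6 | 30 | 120 | 455 |

Second, we determine the Hölder exponent for an infinite sequence of larger $d$, and its asymptotics as $d\to\infty$. Third, we show that (C1) is false for these priors in all dimensions. Finally, we prove the discretization inequality for which (C1) was introduced.

**Related works.** Condition (C1) is modeled on an assumption of Srinivas et al. [2], which holds when the objective is itself a smooth GP. Later work treats general robustness measures [3] and reliability maximization [4]; the latter proves continuity of the objective. Classical derivative formulas for probability functions [5] require $\nabla_wf\ne0$ on the level set. Under our priors this fails for some $x$ with positive probability, whatever the dimensions.

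The worst singularity in a generic family of functions is a classical subject [6]. For $k\le3$, the value of our threshold can be read off from Arnold's classification, but no such classification is available for general $k$. Varchenko [7] bounded the codimension of an equisingular stratum in terms of its own spectrum. The relation between rational singularities and bounded densities is due to Aizenbud and Avni [8] and, over the reals, to Reiser [9].

We use the ideal with which Cluckers, Kollár and Mustață [10] detect rational singularities, and our Lemma A.3 is in the spirit of their Theorem 1.4. The idea of bounding a colength by counting monomials follows de Fernex, Ein and Mustață [11]. Their inequality, applied to the Jacobian ideal with the help of [10], gives growth of only about $(e/2)^k$, whereas the true threshold has order $4^k/\sqrt k$. To our knowledge, neither the exact codimension nor its order was known.

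## 2 Preliminaries

Let $d,k\ge1$, let $\mathcal X=[0,1]^d$, and let $\Omega\subset[0,1]^k$ be compact. We assume that $p$ is bounded, and is bounded away from zero on some ball. The level $h\in\mathbb R$ is arbitrary. For $0<\alpha\le1$, define

$$L_\alpha=\sup_{x\ne x'}\frac{|p_{\rm upper}(x)-p_{\rm upper}(x')|}{\|x-x'\|_1^\alpha},\qquad \alpha^*=\sup\{\alpha\in(0,1]: L_\alpha<\infty\text{ a.s.}\}.$$

The number of monomials in $w$ of degree less than $m$ is denoted by

$$Q_m=\binom{m+k-1}{k}.$$

### 2.1 Gaussian Process

Put $\Omega^+=[-1,2]^k$. We assume throughout that $f$ is a GP with $C^\infty$ sample paths, whose law has full support in $C^N(\mathcal X\times\Omega^+)$ for every $N$. The $C^N$ norm is the largest supremum norm of a partial derivative of order at most $N$.

The Gaussian kernel satisfies this assumption. Its reproducing kernel Hilbert space contains a fixed Gaussian function times every polynomial, and is therefore dense in $C^N$. The assumption also holds for the posterior after finitely many noisy observations, which is equivalent to the prior.

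### 2.2 Log Canonical Threshold

For a divisorial valuation $v$ over affine space, let $A(v)$ denote its log discrepancy. For a prime divisor $H$, $A(\operatorname{ord}_H)$ is one plus the order along $H$ of the Jacobian determinant, and $A$ is homogeneous in $v$.

The log canonical threshold (lct) of an ideal $\mathfrak a$ at a point is the minimum of $A(\operatorname{ord}_H)/\operatorname{ord}_H(\mathfrak a)$ over the divisors of a log resolution whose images contain the point. Equivalently, it is the infimum of $A(v)/v(\mathfrak a)$ over divisorial valuations centered at the point. The unit and zero ideals have thresholds $\infty$ and $0$. We use three standard facts [12].

- **(F1)** In an algebraic family of ideals, the set where $\operatorname{lct}_0<\theta$ is Zariski closed. On an irreducible base, a general member has the same threshold as the generic member.
- **(F2)** Restriction to an affine subspace through the point does not increase the threshold.
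- **(F3)** For ideals in disjoint sets of variables, the threshold of their sum is the sum of their thresholds.

## 3 Codimension of Degenerate Taylor Polynomials

Suppose that $f(x,\cdot)-h$ vanishes to order $m$ at some point. Then a set of environments of volume about $\epsilon^{k/m}$ has performance within $\epsilon$ of $h$, which limits the Hölder exponent to $k/m$. Such a point solves $Q_m$ equations in $d+k$ unknowns, so we expect it to occur when $Q_m\le d+k$. The difficulty is to show that no other degeneracy does the same damage with fewer equations.

Let $\mathcal P_N$ be the space of complex polynomials in $w$ of degree at most $N$. Following [10], put $\mathfrak a_P=(P)+(\partial P/\partial w_1,\dots,\partial P/\partial w_k)^2$. Define

$$Z_{N,\theta}=\{P\in\mathcal P_N:\operatorname{lct}_0(\mathfrak a_P)<\theta\}.$$

By (F1) this is a closed algebraic cone. It is invariant under complex conjugation.

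**Proposition 3.1.** *Let $m\ge k$ be an integer. There is $\theta_m>k/m$, depending only on $k$ and $m$, such that for every $N\ge m+Q_m$,*

$$\operatorname{codim}Z_{N,\theta_m}\ge Q_m,\qquad \operatorname{codim}Z_{N,k/m}\ge Q_m+1 .$$

The proof is in Appendix A. The first bound is attained for $m\ge2$, since every polynomial vanishing to order $m$ has $\operatorname{lct}_0(\mathfrak a_P)\le k/m$.

By [10, Theorem 1.1], a hypersurface $\{P=0\}$ through the origin has a non-rational singularity there exactly when $\operatorname{lct}_0(\mathfrak a_P)\le1$. Thus, for $k\ge2$ and large $N$, *non-rational singularities have codimension exactly $\binom{2k-1}{k}$ in $\mathcal P_N$.*

## 4 Theoretical Results

The proofs of the following theorems are in Appendix B. The first answers our question.

**Theorem 4.1.** *The PTR measure is almost surely Lipschitz on $\mathcal X$ if and only if*

$$d<\binom{2k-1}{k}-k. \tag{1}$$

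The next theorem describes the remaining dimensions.

**Theorem 4.2.** *Suppose that (1) fails, and let $m\ge k$ be the largest integer with $Q_m\le d+k$. Then*

$$\frac{k}{m+1}<\alpha^*\le\frac km .$$

*If $d+k=Q_m$, then $\alpha^*=k/m$.*

For example, $\alpha^*=1/(d+1)$ when $k=1$. For every fixed $k$, we have $\alpha^*\sim k\,(k!\,d)^{-1/k}$ as $d\to\infty$.

Finally, we bound the tails of the regularity constants.

**Theorem 4.3.**

1. *For all $d$ and $k$, there is $c>0$ such that $\Pr\{L_1>L\}\ge cL^{-\binom{2k+1}{k}}$ for all large $L$. In particular, (C1) is false.*
2. *Let $\alpha=1$ if (1) holds, and otherwise let $\alpha=k/(m+1)$, with $m$ as in Theorem 4.2. There are $C,\tau>0$ such that $\Pr\{L_\alpha>L\}\le CL^{-\tau}$ for all $L>0$.*

Let $[x]$ be the nearest point of a grid with $\|x-[x]\|_1\le d/\zeta$. If $\zeta\ge d\,(C/\delta)^{1/(\tau\alpha)}\epsilon^{-1/\alpha}$, part 2 gives

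$$\Pr\{\forall x:\ |p_{\rm upper}(x)-p_{\rm upper}([x])|\le\epsilon\}\ge1-\delta .$$

This inequality is the only consequence of (C1) used in [1, Appendix D]. The grid size $\zeta=O(1/\epsilon)$ used there is therefore justified under (1), with a polynomial dependence on $1/\delta$.

## 5 Conclusion

We determined the dimensions in which a smooth GP prior gives a Lipschitz PTR measure. One or two environmental parameters never suffice, while about $\log_4d$ of them suffice for large $d$. We have not determined $\alpha^*$ exactly between the dimensions $d=Q_m-k$, and the tail exponent $\tau$ is not explicit.

## A Proof of Proposition 3.1

Fix $m\ge k$ and $N\ge m+Q_m$, and write $Q=Q_m$ and $\rho=m/k\ge1$. Let $Z\ne\{0\}$ be an irreducible closed subset of $\mathcal P_N$, with function field $\kappa$ and generic member $F\in\kappa[w]$.

All derivations below are $\mathbb C$-linear. Letting derivations of $\kappa$ act on coefficients, put

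$$T=\{DF: D\in\operatorname{Der}\kappa\}\subset\kappa[w]_{\le N}.$$

The coefficients of $F$ generate $\kappa$, so $\dim_\kappa T=\dim Z$. Hence $\operatorname{codim}Z=\operatorname{codim}T$. We will construct a large space of polynomials that meets $T$ only in zero.

Let $K=\kappa(w)$, let $b$ be a transcendence basis of $\kappa$ over $\mathbb C$, and put $n=\dim Z+k$. For $g=(g_1,\dots,g_n)$, write $\operatorname{Jac}(g)=\det(\partial g/\partial(b,w))$.

We call $v$ *admissible* if it is a divisorial valuation of $K$, trivial on $\kappa$, with $\min_lv(w_l)=1$. We extend such a $v$ to an algebraic closure $\bar K$. A derivation $D$ of a subfield is *tame* if $v(Dg)\ge v(g)$ for all $g$ in that subfield.

### A.1 Coordinates Adapted to a Valuation

**Lemma A.1.** *Let $v$ be admissible. The variables can be numbered so that the following holds. Put $t=w_k$, and for $0\le i<k$ let $E_i$ be the algebraic closure of $\kappa(w_{i+1},\dots,w_k)$ in $\bar K$. There are rationals $a_1\ge\dots\ge a_k=v(t)=1$ and elements $\Theta_{il}\in E_i$, $1\le l\le i<k$, such that, with $s_i=(w_i-\Theta_{ii})/t^{a_i}$:*

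*(a) $v(w_l-\Theta_{il})\ge a_i$.*

*(b) $(b,s_{i+1},\dots,s_{k-1},t)$ is a transcendence basis of $E_i$. A derivation $D$ of $E_i$ is tame if and only if all $Db_j$, all $Ds_l$ with $l>i$, and $Dt/t$ have nonnegative valuation.*

*(c) Let $\partial_1,\dots,\partial_n$ be the derivations $\partial_{b_j},\partial_{s_l},t\partial_t$ associated with $(b,s,t)$, and put $J(g)=\det(\partial_jg_l)$. Then $v(J(b,w))=a_1+\dots+a_k=A(v)$.*

*Proof.* Choose $w_k$ with valuation one, and proceed downward from $i=k-1$. The residue field of $K$ has transcendence degree $k-1$ over $\kappa$, while that of $E_{k-1}$ has degree zero. Thus adjoining any of the remaining variables raises this degree by exactly one.

For each $l\le i$, there are consequently $\Theta_{il}\in E_i$ and $a_{il}\in\mathbb Q$ such that $(w_l-\Theta_{il})/t^{a_{il}}$ is a unit whose residue is transcendental over the residue field of $E_i$. Otherwise, factoring polynomials in $w_l$ into linear factors would show that the residue field does not grow. It follows that $a_{il}=\max_{\Theta\in E_i}v(w_l-\Theta)$.

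Number $w_1,\dots,w_i$ so that $a_{ii}$ is smallest, and put $a_i=a_{ii}$. This gives (a). Taking $\Theta=\Theta_{i+1,l}$, or $\Theta=0$ when $i=k-1$, gives $a_i\ge a_{i+1}$.

The residues of $(b,s)$ are algebraically independent, so $v$ is the $t$-adic valuation on $\mathbb C(b,s)(t)$. Its extension to $\bar K$ is induced by an embedding into the field of Puiseux series in $t$ over $\overline{\mathbb C(b,s)}$. Each $\partial_j$ acts term by term and is therefore tame. Expanding $D$ in these derivations gives (b).

Since $dw_i\equiv t^{a_i}ds_i$ modulo differentials of $E_i$, we have $J(b,w)=\pm t^{a_1+\dots+a_k}$. Let $t'$ be a local equation of the divisor defining $v$, and let $s'$ lift a transcendence basis of its residue field over $\kappa$. By definition, $A(v)=v(J'(b,w))$, where $J'$ is formed from $(b,s',t')$ in the same way. The preceding argument shows that both families of derivations are bases of the tame derivations over the valuation ring. Their transition determinant is a unit, which proves (c). ∎

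In particular, an admissible $v$ satisfies $v(\operatorname{Jac}g)\ge\sum_jv(g_j)-A(v)$.

### A.2 Choice of an Extremal Valuation

Fix $\beta\in\mathbb Q$. Call a pair $(v',A')$ *feasible* if $v'$ is a real valuation of $K$, trivial on $\kappa$, with $\min_lv'(w_l)=1$, and

$$v'(F)\ge\rho A'+\beta,\qquad v'(\operatorname{Jac}g)\ge\sum_jv'(g_j)-A'\quad\text{for all }g\in\kappa[w]^n. \tag{2}$$

The second inequality extends to rational functions, by multilinearity of $d\log g_1\wedge\dots\wedge d\log g_n$.

**Lemma A.2.** *If a feasible pair exists, then the smallest feasible $A'$ is attained by a pair $(v,A(v))$ with $v$ admissible.*

*Proof.* Take a log resolution over $\kappa$ of the ideal $F\cdot(w_1,\dots,w_k)$, with divisors $H_j$. Each stratum of these divisors and each choice of weights $\nu_j\ge0$ define a monomial valuation. Its values on $F$ and on $(w_1,\dots,w_k)$ are linear in $\nu$, with integer coefficients. For rational weights it is divisorial, with log discrepancy $\sum_j\nu_jA(\operatorname{ord}_{H_j})$ [13, §§3 and 5].

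Minimize this last sum over the finitely many strata, subject to the normalization and to the first inequality of (2), with the sum in place of $A'$. These are linear programs with rational data, bounded below. If one is feasible, the minimum is attained at rational weights. This gives an admissible $v$, and $(v,A(v))$ is a feasible pair.

Now let $(v',A')$ be any feasible pair. At the center of $v'$, complete local equations of the divisors through the center to étale coordinates $y_1,\dots,y_k$. Applying (2) to $g=(b,y)$ gives

$$A'\ge\sum_jv'(y_j)A(\operatorname{ord}_{H_j}),$$

where the sum is over those divisors. The weights $\nu_j=v'(y_j)$ reproduce the values of $v'$ on $F$ and on $(w_1,\dots,w_k)$. They are therefore feasible for one of the linear programs, with objective at most $A'$. ∎

Fix this $v$ and the coordinates of Lemma A.1. Write $A=A(v)$ and $\lambda=v(F)$. From now on, a derivation of $E_i$ is extended to $\bar K$ by $Dw_1=\dots=Dw_i=0$, so that $DF\in E_i[w_1,\dots,w_i]$.

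**Lemma A.3.** *If $D$ is a tame derivation of $E_i$ and $DF\in E_i$, then $v(DF)\ge\lambda$.*

*Proof.* Suppose that $v(DF)<\lambda$. Write $D=\sum_jc_j\partial_j$ on $\bar K$, and put $\min_jv(c_j)=-2\gamma$. Then $v(DF)\ge\lambda-2\gamma$, so $\gamma>0$.

Let $\mathcal R\subset\bar K[[z]]$ be the ring of series whose coefficients have valuations bounded below. It carries the Gauss valuation

$$\tilde v\Big(\sum_jg_jz^j\Big)=\min_j\{v(g_j)+j\gamma\}.$$

Since $D$ is tame on $E_i$, the ring homomorphism $\Psi=\exp(zD)$ maps $E_i[w_1,\dots,w_i]$ into $\mathcal R$. Hence $v'=\tilde v\circ\Psi$ is a valuation on this ring, and induces one on $K$. It agrees with $v$ on $E_i$ and on every $w_l$.

Since $DF\in E_i$, we have $v(D^jF)\ge v(DF)$ for all $j\ge1$. Therefore

$$v'(F)\ge\lambda-\gamma\ge\rho(A-\gamma)+\beta .$$

Let $D$ and the $\partial_j$ act on coefficients of series. For $g\in\kappa[w]^n$, the chain rule gives the following identity in $\mathcal R$:

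$$J(\Psi g)=\Psi(\operatorname{Jac}g)\,J(\Psi b,\Psi w).$$

The last factor has constant term $J(b,w)$, so its valuation is at most $A$.

Choose $j_0$ with $v(c_{j_0})=-2\gamma$. Then $c_{j_0}J(\Psi g)$ is the determinant obtained by replacing row $j_0$ with the entries $D\Psi g_l=\partial_z\Psi g_l$. The operator $\partial_z$ lowers $\tilde v$ by at most $\gamma$, and the $\partial_j$ do not lower it. Thus $\tilde v(J(\Psi g))\ge\sum_lv'(g_l)+\gamma$, and

$$v'(\operatorname{Jac}g)\ge\sum_lv'(g_l)-(A-\gamma).$$

The pair $(v',A-\gamma)$ is feasible, which contradicts Lemma A.2. ∎

### A.3 Leading Coefficients of Tangent Vectors

For $0\le i<k$, let $\mathcal D_i$ consist of the tame derivations of $E_i$ with $v(D\Theta_{il})\ge a_{i+1}$ for all $l\le i$. For $i\ge1$, define $\mathcal D_i^\circ\subset\mathcal D_i$ by the stronger conditions $v(D\Theta_{il})\ge a_i$. Both are modules over the valuation ring $\mathcal O_i$ of $E_i$. We have

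$$\operatorname{Der}\kappa\subset\mathcal D_{k-1},\qquad \mathcal D_i^\circ\subset\mathcal D_{i-1}. \tag{3}$$

For the first inclusion, extend by $Dt=0$ and use Lemma A.1(b) together with $v(\Theta_{k-1,l})\ge1$. For the second, note that

$$Ds_i=-t^{-a_i}D\Theta_{ii}-a_is_i\,Dt/t$$

has nonnegative valuation, so $D$ is tame on $E_{i-1}$. Since $v(\Theta_{i-1,l}-\Theta_{il})\ge a_i$, it follows that $v(D\Theta_{i-1,l})\ge a_i$.

Order monomials lexicographically, with $w_1>w_2>\cdots$. For $u\in\mathbb N^i$, let $\lambda_i(u)$ be the infimum of $v(c)$ over those $D\in\mathcal D_i$ for which $DF\in E_i[w_1,\dots,w_i]$ has leading term $cw^u$. The infimum is $+\infty$ if there is no such $D$, and it is nonnegative by tameness. Define $\lambda_i^\circ(u)$ in the same way from $\mathcal D_i^\circ$. Put $\Delta_i=a_i-a_{i+1}\ge0$.

**Lemma A.4.** *There are functions $\ell_i:\mathbb N^i\to[0,\infty)$ with $\sum_u\ell_i(u)\le i\Delta_i$ such that, for all $u\in\mathbb N^{k-1}$,*

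$$\lambda_{k-1}(u)\ge\lambda-\sum_{i<k}a_iu_i-\sum_{i:\,(u_1,\dots,u_i)\ne0}\ell_i(u_1,\dots,u_i). \tag{4}$$

*Proof.* Since $t^{\Delta_i}\mathcal D_i\subset\mathcal D_i^\circ\subset\mathcal D_i$, the functions $\lambda_i$ and $\lambda_i^\circ$ are finite at the same exponents $u^1>\dots>u^q$. Put $\ell_i=\lambda_i^\circ-\lambda_i$ there, and $\ell_i=0$ elsewhere.

Choose $D_j\in\mathcal D_i$ such that $D_jF$ has leading term $c_jw^{u^j}$. The linear map $\xi\mapsto(\sum_j\xi_jD_j\Theta_{il})_{l\le i}$ on $\mathcal O_i^q$ has rank at most $i$. By Gaussian elimination over a valuation ring, $\mathcal O_i^q$ has a basis with at most $i$ members outside the kernel. Multiply those members by $t^{\Delta_i}$. We obtain a matrix $X$ with $v(\det X)\le i\Delta_i$, each of whose rows defines an element of $\mathcal D_i^\circ$.

Invertible row operations over $\mathcal O_i$ make $X$ upper triangular. Row $j$ then gives the leading term $X_{jj}c_jw^{u^j}$. Hence

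$$\sum_j\lambda_i^\circ(u^j)\le\sum_jv(c_j)+i\Delta_i .$$

Taking the infimum over the $D_j$ gives $\sum_u\ell_i(u)\le i\Delta_i$.

Next, let $D\in\mathcal D_i^\circ$, and let $DF$ have leading term $cw^u$ with $u=(u',u_i)$. As a polynomial in $w_1,\dots,w_{i-1}$, it has a leading coefficient $P\in E_i[w_i]$ whose top term is $cw_i^{u_i}$. By (3), $v(P)\ge\lambda_{i-1}(u')$. Moreover, $\partial_{s_i}^{u_i}P=u_i!\,t^{a_iu_i}c$, and $\partial_{s_i}$ is tame. Therefore

$$\lambda_i(u)\ge\lambda_{i-1}(u')-a_iu_i-\ell_i(u).$$

We have $\lambda_0\ge\lambda$ by tameness, and $\lambda_i(0)\ge\lambda$ by Lemma A.3. Iterating from the longest zero prefix of $u$ gives (4). ∎

We sum (4) over the set $\mathcal G=\mathcal B\cup\mathcal S$, where

$$\mathcal B=\{u\in\mathbb N^{k-1}:|u|\le m-1\},\qquad \mathcal S=\{u\in\mathbb N^{k-1}:|u|=m,\ u_1=0\}.$$

For $k\le2$, the set $\mathcal S$ is empty.

**Lemma A.5.** *If a feasible pair exists, then $\operatorname{codim}T\ge\min\{Q+1,\ Q+\beta|\mathcal G|\}$.*

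*Proof.* For $0\le r<k$, let $n_r=\binom{m+k-2-r}{m-1}$. This is the number of points of $\mathbb N^{k-1-r}$ with sum at most $m-1$. A given nonzero prefix of length $r$ is therefore shared by at most $n_r$ points of $\mathcal G$. Since $m\ge k$,

$$\frac{n_r}{n_{r-1}}=\frac{k-r}{m+k-1-r}\le\frac12 . \tag{5}$$

Put $G_i=\sum_{u\in\mathcal G}(\rho-u_i)$. We have $\lambda\ge\rho\sum_ia_i+\beta$ and $a_i=1+\sum_{r=i}^{k-1}\Delta_r$. Also, $\sum_{u\in\mathcal G}(m-|u|)=Q$. Summing (4) gives

$$\sum_{u\in\mathcal G}\lambda_{k-1}(u)\ge Q+\beta|\mathcal G|+\sum_{r=1}^{k-1}\Delta_r\,(G_1+\dots+G_r-rn_r). \tag{6}$$

By symmetry, each coordinate has mean $(m-1)/k$ on $\mathcal B$, so $\mathcal B$ contributes $n_0/k$ to each $G_i$. Furthermore, $m|\mathcal S|=(k-2)n_1$, and $\sum_{u\in\mathcal S}u_i=n_1$ for $i\ge2$. With (5), this gives

$$G_1=\frac{n_0+(k-2)n_1}{k}\ge n_1,\qquad G_i=\frac{n_0-2n_1}{k}\ge0\quad(i\ge2).$$

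Again by (5), $rn_r\le r2^{1-r}n_1\le n_1$. Thus the last sum in (6) is nonnegative. For $k=1$ it is empty.

Let $V$ be the $\kappa$-span of the monomials $w^ut^j$ with $u\in\mathcal G$ and $0\le j<\min\{\lambda_{k-1}(u),Q+1\}$. Their degrees are at most $m+Q\le N$. By (6), $\dim V\ge\min\{Q+1,Q+\beta|\mathcal G|\}$.

A nonzero element of $V$, viewed as a polynomial in $w_1,\dots,w_{k-1}$, has a leading term $c(t)w^u$ with $v(c)<\lambda_{k-1}(u)$. By (3), it is not in $T$. Hence $V\cap T=0$. ∎

Finally, we prove Proposition 3.1.

*Proof.* Define $\theta_m$ by $\rho\theta_m=1+1/((2Q+2)|\mathcal G|)$. Let $\theta\in\{1/\rho,\theta_m\}$, and let $Z$ be a component of $Z_{N,\theta}$. The case $Z=\{0\}$ is trivial. Otherwise, (F1) gives an admissible $v$ with $A(v)<\theta\,v(\mathfrak a_F)$.

Suppose first that $v(\mathfrak a_F)\ge2Q+2$. Then $F$ and all $\partial F/\partial w_l$ have valuation at least $Q+1$. In the coordinates of Lemma A.1, a derivation $D$ of $\kappa$ has the tame extension $\tilde D=\sum_j(Db_j)\partial_{b_j}$, and

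$$DF=\tilde DF-\sum_l(\tilde Dw_l)\,\partial F/\partial w_l .$$

Thus every element of $T$ has valuation at least $Q+1$. The span of $1,t,\dots,t^Q$ meets $T$ only in zero, so $\operatorname{codim}Z\ge Q+1$.

Suppose next that $v(\mathfrak a_F)<2Q+2$. Then $(v,A(v))$ is feasible with

$$\beta=v(F)-\rho A(v)>-(\rho\theta-1)(2Q+2).$$

Lemma A.5 gives $\operatorname{codim}Z>Q$ for $\theta=1/\rho$, and $\operatorname{codim}Z>Q-1$ for $\theta=\theta_m$. Codimensions are integers, so both claims follow. ∎

## B Proofs of the Theorems

In this section, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the sample path, on the functions $P$ and $g$, or on the scales $\epsilon,\delta,\varrho,y$.

### B.1 Upper Bounds on the Regularity Constants

Give $\mathcal P_N$ the maximum norm on coefficients. For real $P$, let $\operatorname{dist}(P)$ be its distance to the real points of $Z_{N,\theta}$. For a function $g$ of $w$, write $U_g=|g|+|\nabla g|^2$.

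**Lemma B.1.** *Fix $N$ and $0<\theta'<\theta$. For all real $P\in\mathcal P_N$ with $\|P\|\le1$ and $\operatorname{dist}(P)\ge\varrho>0$, and all $\epsilon>0$,*

$$\operatorname{vol}\{w:|w|\le c\varrho,\ U_P(w)\le\epsilon\}\le C\varrho^{-C}\epsilon^{\theta'} .$$

*Proof.* Let $M=\dim\mathcal P_N$. Choose an integer $q$ with $\theta''=\theta'+M/q<\theta$. On $\mathcal P_N\times(\mathbb C^k)^q$, consider the ideal $\mathfrak b=\sum_{j\le q}\mathfrak a_{P'}(w^j)$, where $P'$ is variable.

Let $R$ be the sum of the squares of real generators of the ideal of $Z_{N,\theta}$, and put $\Pi=\prod_jR(P'(w^j+\cdot))$. By (F2) and (F3), $\mathfrak b$ has threshold at least $q\theta$ wherever $\Pi\ne0$.

Take a log resolution of $\mathfrak b$ over $\mathbb R$. In its real local coordinates, both $\sum_jU_{P'}(w^j)$ and the Jacobian are comparable to absolute values of monomials. The function $\Pi$ vanishes on every divisor $H$ with $A(\operatorname{ord}_H)\le q\theta''\operatorname{ord}_H(\mathfrak b)$. Hence, for a large integer $e$, the function

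$$\Pi^e\Big(\sum_jU_{P'}(w^j)\Big)^{-q\theta''}$$

is integrable on bounded real sets.

Let $S$ be the set in the statement. The claim is trivial for $\epsilon>c\varrho$, so assume $\epsilon\le c\varrho$. Restrict the integral to $\|P'-P\|\le\epsilon$ and $w^1,\dots,w^q\in S$. There, $\sum_jU_{P'}(w^j)\le C\epsilon$. If $c$ is small, then also $\operatorname{dist}(P'(w^j+\cdot))\ge\varrho/2$, and the Łojasiewicz inequality gives $\Pi^e\ge c\varrho^C$. Thus

$$\epsilon^M\operatorname{vol}(S)^q\,\varrho^C\epsilon^{-q\theta''}\le C,$$

which is the claim. ∎

**Lemma B.2.** *Let $0<\alpha\le1$ and $\alpha+k/N<\theta$. Suppose that $\|g\|_{C^{N+1}(\Omega^+)}\le1$, and that every degree-$N$ Taylor polynomial of $g$ on $\Omega^+$ has $\operatorname{dist}\ge\varrho>0$. Then, for all $\epsilon>0$,*

$$\operatorname{vol}\{w\in\Omega:|g(w)|\le\epsilon\}\le C\varrho^{-C}\epsilon^\alpha .$$

*Proof.* Choose $\theta'<\theta$ with $\vartheta=\theta'-k/N>\alpha$. For $\epsilon\le1$, cover $\Omega^+$ by $C\varrho^{-k}\epsilon^{-k/N}$ balls of radius $c\varrho\epsilon^{1/N}$ centered in $\Omega^+$. On each, $g$ and its gradient differ from the Taylor polynomial and its gradient by at most $C\epsilon$. Lemma B.1 gives

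$$\operatorname{vol}\{w\in\Omega^+:U_g(w)\le\epsilon\}\le C\varrho^{-C}\epsilon^\vartheta . \tag{7}$$

This holds trivially for $\epsilon>1$ as well. It handles the points with $|g|\le\epsilon\le1$ and $|\nabla g|\le\sqrt\epsilon$.

The remaining points lie in the sets

$$S_\delta=\{w\in\Omega:|g|\le\epsilon,\ \delta<|\nabla g|\le2\delta\},\qquad \delta=2^j\sqrt\epsilon<\sqrt k,\quad j\ge0 .$$

Cover $S_\delta$ by balls of radius $\delta/(2k)$, centered at a maximal $\delta/(2k)$-separated subset. These balls have bounded overlap and lie in $\{U_g\le12\delta^2\}\cap\Omega^+$. On each ball, one fixed directional derivative of $g$ is at least $\delta/2$. So $|g|\le\epsilon$ on at most a fraction $C\epsilon/\delta^2$ of the ball. By (7),

$$\operatorname{vol}(S_\delta)\le C\varrho^{-C}\epsilon\,\delta^{2\vartheta-2}\le C\varrho^{-C}\epsilon^\alpha\delta^{2(\vartheta-\alpha)} .$$

Summing this geometric series proves the lemma. ∎

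**Lemma B.3.** *Suppose that $\operatorname{codim}Z_{N,\theta}>d+k$ for all large $N$. If $0<\alpha\le1$ and $\alpha<\theta$, then $\Pr\{L_\alpha>L\}\le CL^{-\tau}$ for some $\tau>0$.*

*Proof.* Fix a large $N$ with $\alpha+k/N<\theta$. Let $P_{x,w}$ be the degree-$N$ Taylor polynomial of $f(x,w+\cdot)-h$ at zero. Put

$$\Lambda=\|f-h\|_{C^{N+1}(\mathcal X\times\Omega^+)},\qquad \Gamma=\inf_{(x,w)\in\mathcal X\times\Omega^+}\operatorname{dist}(P_{x,w}).$$

Let $g=(f(x,\cdot)-h)/\Lambda$. The indicators defining $p_{\rm upper}(x)$ and $p_{\rm upper}(x')$ can differ only where $|g|\le\|x-x'\|_1$. Since $Z_{N,\theta}$ is a cone and $p$ is bounded, Lemma B.2 gives

$$L_\alpha\le C(\Lambda/\Gamma)^C. \tag{8}$$

By full support, each $P_{x,w}$ is a nondegenerate Gaussian vector. By compactness, their densities are uniformly bounded by $Ce^{-c\|P\|^2}$.

The real points of $Z_{N,\theta}$ have codimension at least $d+k+1$. The $\epsilon$-neighborhood of a real algebraic set of codimension at least $j$ in $\mathbb R^M$ has volume at most $C\epsilon^jR^{M-j}$ within a ball of radius $R\ge\epsilon$ [14]. Hence

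$$\Pr\{\operatorname{dist}(P_{x,w})\le\epsilon\}\le C\epsilon^{d+k+1}.$$

For $\epsilon\le1\le y$, a union bound over a grid of mesh $\epsilon/y$ now gives $\Pr\{\Lambda\le y,\ \Gamma\le\epsilon\}\le Cy^{d+k}\epsilon$. Take $\epsilon=y^{-d-k-1}$. Since $\mathbb E\Lambda<\infty$ by Fernique's theorem, we obtain $\Pr\{\Lambda/\Gamma>y^{d+k+2}\}\le C/y$. The lemma follows from (8). ∎

### B.2 Lower Bounds on the Regularity Constants

Let $x^0$ be the center of $\mathcal X$, and let $w^0$ be the center of a ball on which $p$ is bounded below. Whenever $\partial f/\partial x_1\ge1/2$ on $\mathcal X\times\Omega$ and $x\pm\epsilon e_1\in\mathcal X$,

$$p_{\rm upper}(x+\epsilon e_1)-p_{\rm upper}(x-\epsilon e_1)\ge\int_\Omega\mathbb 1\big[|f(x,w)-h|<\epsilon/2\big]p(w)\,dw . \tag{9}$$

**Lemma B.4.** *Let $m\ge2$ and $Q_m\le d+k$. With positive probability, $L_\alpha=\infty$ for every $\alpha>k/m$. If $m=k$, then $L_1=\infty$ with positive probability.*

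*Proof.* Put $P(w)=w_1^m-\sum_{l\ge2}w_l^m$. Complete its $k$ partial derivatives to a basis of the real polynomials of degree less than $m$, using polynomials $q_1=1,q_2,\dots,q_{Q_m-k}$. Define

$$f_0(x,w)=h+P(w-w^0)+\sum_{j\le Q_m-k}(x_j-x_j^0)\,q_j(w-w^0).$$

Consider the map sending $(x,w)$ to the degree-$(m-1)$ Taylor polynomial of $f_0(x,w+\cdot)-h$. It vanishes at $(x^0,w^0)$, and its derivative in $(x_1,\dots,x_{Q_m-k},w)$ is invertible there.

By the implicit function theorem, every $f$ in a small $C^{m+1}$ neighborhood of $f_0$ has a nearby point $(x^f,w^f)$ such that $g(w)=f(x^f,w^f+w)-h$ vanishes to order $m$ at zero. In this neighborhood, also $\partial f/\partial x_1\ge1/2$. The neighborhood has positive probability by full support. At $x=x^f$, the right side of (9) is at least $c\epsilon^{k/m}$, which proves the first claim.

Now let $m=k\ge2$. Shrinking the neighborhood makes the leading form of $g$ as close to $P$ as we wish. There is then $y_0>0$ with the following property. If $w_2=y\in(0,y_0)$ and $|w_l|\le y/(2k)$ for $l\ge3$, then $g<0$ at $w_1=0$ and $g>0$ at $w_1=2y$.

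On this segment, $|\partial g/\partial w_1|\le Cy^{k-1}$. For $y\ge\epsilon^{1/k}$, the part of the segment where $|g|<\epsilon/2$ thus has length at least $c\epsilon y^{1-k}$. For small $\epsilon$, the right side of (9) is at least

$$c\int_{\epsilon^{1/k}}^{y_0}y^{k-2}\,\epsilon y^{1-k}\,dy\ge c\,\epsilon\log(1/\epsilon).$$

Hence $L_1=\infty$. ∎

**Lemma B.5.** *For large $L$, $\Pr\{L_1>L\}\ge cL^{-\binom{2k+1}{k}}$.*

*Proof.* Let $\xi=(\xi_u)_{|u|\le k}$ be the Taylor coefficients of $f(x^0,\cdot)-h$ at $w^0$. This Gaussian vector is nondegenerate. Gaussian regression gives $f=\tilde f+\sum_u\xi_u\psi_u$, where the $\psi_u$ are deterministic smooth functions and $\tilde f$ is independent of $\xi$.

The map $f\mapsto\tilde f$ is continuous on $C^{k+1}$ and fixes $f_0=h+x_1-x_1^0$. By full support, $\|\tilde f-f_0\|_{C^{k+1}}\le1/4$ with positive probability.

Independently, the event that $|\xi_u|\le\varrho^{k+1-|u|}$ for all $|u|\le k$ has probability at least $c\varrho^q$, where

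$$q=\sum_{|u|\le k}(k+1-|u|)=\binom{2k+1}{k}.$$

For small $\varrho$, the two events imply $\|f-f_0\|_{C^{k+1}}\le1/2$. They also imply $|f(x^0,w)-h|\le C\varrho^{k+1}$ for $|w-w^0|\le\varrho$. Applying (9) with $\epsilon=4C\varrho^{k+1}$ gives $L_1\ge c/\varrho$. Taking $\varrho$ proportional to $1/L$ proves the lemma. ∎

### B.3 Proofs of Theorems 4.1–4.3

Finally, we combine Proposition 3.1 with these lemmas.

*Proof of Theorem 4.1.* Condition (1) says that $Q_k>d+k$. If it holds, apply Lemma B.3 with $\theta=\theta_k>1$ and $\alpha=1$. If it fails, apply Lemma B.4 with $m=k$ when $k\ge2$, and with $m=2$ when $k=1$. ∎

*Proof of Theorem 4.2.* We have $m\ge2$, because $Q_2=k+1\le d+k$. Lemma B.4 gives $\alpha^*\le k/m$. Since $Q_{m+1}>d+k$, Lemma B.3 applies with $\theta=\theta_{m+1}$ and gives $\alpha^*\ge\min\{1,\theta_{m+1}\}>k/(m+1)$.

If $d+k=Q_m$, the second bound of Proposition 3.1 allows $\theta=k/m$ in Lemma B.3. Hence $\alpha^*=k/m$. ∎

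*Proof of Theorem 4.3.* The lower bound in part 1 is Lemma B.5. By the mean value theorem, (C1) would imply $\Pr\{L_1>L\}\le da\,e^{-(L/b)^2}$, which contradicts it. Part 2 is Lemma B.3, with $\theta=\theta_k$ when (1) holds and $\theta=\theta_{m+1}$ otherwise. ∎
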